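# Rigidity and flexibility of limit directions in deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a deep classifier converges in direction, but the limit depends on the initialization. We ask how two runs on the same data can differ. For any continuously differentiable definable network, homogeneous or not, every run whose risk tends to zero follows one of finitely many asymptotic laws relating the weight norm to the risk. For generic data, its loss-weighted saliency maps on the training set are asymptotically given by the derivative of this law in the data. For homogeneous networks, ReLU networks included, one number therefore suffices: the limit margin determines the dual variables, the saliency maps of the support vectors, and the Gram matrix of the first layer, even across different widths. The limit need not be isolated, nondegenerate, or locally optimal. Away from the support vectors there is no such rigidity. On an open set of datasets, the initialization of a squared ReLU network can draw an arbitrary picture on a slice of the limiting prediction surface, while the margin is globally maximized.

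## 1 Introduction

Ji and Telgarsky (2020) proved that gradient flow on a homogeneous network converges in direction once the risk is small. When the gradients are locally Lipschitz, they also align with the weights. One motivation was interpretability: a saliency map is of little use if it keeps changing as training continues.

A saliency map can also change when training is *repeated*. The limit is a KKT point of a nonconvex margin problem (Lyu and Li, 2020), need not be a local maximizer (Vardi et al., 2022), and can lie in a continuum of other limits. Convergence theorems do not say which of its features vary with the initialization. We ask:

*On a fixed dataset, how many different explanations can gradient flow produce, and when do two runs produce the same one?*

Our answer has two parts.

1. **Rigidity:** for generic data there are finitely many asymptotic explanations of the training set, and the curve of weight norm against risk tells which one a run has reached.
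2. **Flexibility:** runs with the same explanation can still have very different prediction surfaces and margin distributions.

### 1.1 First result: rigidity

Let $X$ collect the training inputs and let $\mathcal L(X,W)$ be the risk. The vector
$$\sigma=\nabla_X\mathcal L\,/\,\langle W,\nabla_W\mathcal L\rangle$$
lists the saliency maps of the training examples, each weighted by its dual variable. We construct finitely many functions $r_j$, called *laws*, with the following property for generic $X$ (Theorem 3.1).

> *Wherever the risk is small and the gradient is nearly aligned with the weights, some $j$ satisfies $\ln\|W\|\approx r_j(X,\mathcal L)$ and $\sigma\approx-\nabla_Xr_j(X,\mathcal L)$.*

Both errors are linear in the alignment angle, up to a squared logarithm. The statement allows ReLUs, biases, skip connections and softmax attention, and it does not refer to a training algorithm. We apply it to gradient flow on $C^1$ networks (Theorem 3.3) and on nonsmooth homogeneous networks (Theorem 3.6). In the homogeneous case a law is just a value of the margin.

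### 1.2 Second result: flexibility

One might suspect that generic data simply leave finitely many limit predictors. This is false for the squared ReLU network studied by Ji and Telgarsky (Theorem 4.1).

> *On an open set of datasets, globally max-margin limits of gradient flow approximate, up to scale, every continuous function on a fixed cube of test inputs.*

By the first result, for generic data in this set all of these limits explain the training set identically.

### 1.3 Further related work

**Single trajectories.** Cai et al. (2025) extended directional convergence to nearly homogeneous networks. Do et al. (2026a,b) proved finite spherical length and non-oscillation for all definable $C^1$ potentials. Consequently, every bounded definable quantity converges along each such trajectory. These results do not compare the limits of different trajectories. We use them to obtain alignment in Theorem 3.3 and Proposition 3.7.

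**Generic data and envelope formulas.** For linear predictors, the dual variables are unique for almost every dataset (Soudry et al., 2018, Lemma 12). Drusvyatskiy et al. (2016) show that generic linear tilts leave a semialgebraic function with finitely many critical points. Theorem 4.1 shows that perturbing the data has no such effect.

The closest result we know is due to Pauwels (2023): for a definable objective with locally bounded maximizers, the envelope formula generically returns the gradient of the *global* maximum value. We use the same envelope idea. Here it must handle points that are only approximately critical, need not be optimal, and escape to infinity with no limiting problem available.

**Borrowed techniques.** Finiteness of critical values is the definable Sard theorem (Bolte et al., 2007), and Lemma 3.4 adapts the quantitative argument of Yomdin (1983). Lemma A.1 is a standard step in stratification theory (Loi, 1998). Identity (3.2) underlies the "features at convergence" theorem of Boix-Adserà et al. (2025). Lemma C.1 is the length estimate of Ji and Telgarsky, made uniform over initializations. Nonunique minimum-norm ReLU interpolators were constructed by Kim et al. (2024). Our example serves to mark the boundary of the rigidity theorem.

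## 2 Preliminaries and assumptions

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\widetilde W:=W/\|W\|$, and $\partial$ is the Clarke subdifferential.

**Definability and genericity.** Fix an o-minimal structure containing the exponential function. A statement holds for *generic* $X$ if it holds outside a definable set with empty interior. Such sets are nowhere dense, Lebesgue null, and closed under finite unions.

**The network model.** Fix labels $y_i\in\{\pm1\}$, and let $X=(x_1,\dots,x_n)\in\mathbb R^{nd}$ and $W\in\mathbb R^k$. With $\ell(z)=e^{-z}$ or $\ell(z)=\ln(1+e^{-z})$, set
$$p_i:=y_i\Phi(x_i;W),\qquad \mathcal L(X,W):=\sum_i\ell(p_i),\qquad q_i:=\frac{\ell'(p_i)}{\sum_l\ell'(p_l)}.$$
The $q_i$ are the *dual variables*.

**Assumption 2.1.** $\Phi$ is locally Lipschitz and definable, jointly in $(x,W)$.

**States.** A *state at $X$* is a point $W$ together with a subgradient $(g_X,g_W)\in\partial\mathcal L(X,W)$ such that $\langle W,g_W\rangle<0$. Its *saliency* and *misalignment* are
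$$\sigma:=\frac{g_X}{\langle W,g_W\rangle}=(\sigma_1,\dots,\sigma_n),\qquad \tau:=\tan\angle(W,-g_W).$$

**Gradient flow.** A gradient flow is a locally absolutely continuous curve $(W_t)_{t\ge0}$ with $-\dot W_t\in\partial_W\mathcal L(X,W_t)$ for a.e. $t$. At such times, $g_W=-\dot W_t$ can be completed to a joint subgradient $(g_X,g_W)$ (Clarke, 1983, Proposition 2.3.16). Our results hold for every completion. Where $\mathcal L$ is $C^1$, the only one is $g_X=\nabla_X\mathcal L$. We write $\zeta_t$ for the length swept by $\widetilde W$ up to time $t$.

**The homogeneous case.** The next assumption is made only where stated.

**Assumption 2.2.** $\Phi$ is $L$-positively homogeneous in $W$ for some $L>0$, and $\mathcal L(X,W_0)<\ell(0)$.

Let $\alpha:=\ell^{-1}(\mathcal L)$ and $\tilde\alpha:=\alpha/\|W\|^L$. Under both assumptions, the following are known (Lyu and Li, 2020; Ji and Telgarsky, 2020).

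- The risk tends to $0$, $\|W_t\|\to\infty$, and $\langle W_t,\dot W_t\rangle>0$ for a.e. $t$.
- $\zeta_\infty<\infty$, so $\widetilde W_t$ has a limit $\overline W$.
- $\tilde\alpha(W_t)$ is nondecreasing and tends to the *limit margin* $a:=\min_ip_i(\overline W)>0$.

## 3 Rigidity

Let $\omega(\epsilon):=\epsilon\ln^2(e^2/\epsilon)$, with $\omega(0)=0$. On $[0,1]$ this function is increasing and $\omega(\epsilon)\ge\epsilon$. Full proofs for this section are in Appendix B.

**Theorem 3.1.** *Under Assumption 2.1, there are definable functions $r_1,\dots,r_N:\mathbb R^{nd}\times(0,\infty)\to\mathbb R$ with the following property. For generic $X$ there are $C,v_0,\tau_0>0$ such that every state at $X$ with risk $v<v_0$ and $\tau\le\tau_0$ satisfies, for some $j$,*
$$\big|\ln\|W\|-r_j(X,v)\big|\le C\tau\qquad\text{and}\qquad\big\|\sigma+\nabla_Xr_j(X,v)\big\|\le C\omega(\tau).$$

Two runs can be compared without knowing the laws, and their architectures may differ.

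**Corollary 3.2.** *Let $\Phi$ and $\Phi'$ satisfy Assumption 2.1, and let $X$ be generic. Take a sequence of states for each network, with the same risks $v_m\to0$ and with $\tau_m,\tau'_m\to0$. Then*
$$\|W_m\|/\|W'_m\|\to1\quad\Longrightarrow\quad\sigma_m-\sigma'_m\to0.$$

For $C^1$ networks, gradient flow supplies the alignment.

**Theorem 3.3.** *Let $\Phi$ be definable and $C^1$, and let $X$ be generic. For every gradient flow whose risk $v_t$ tends to $0$, we have $\tau_t\to0$, and there is a single $j$ such that*
$$\ln\|W_t\|-r_j(X,v_t)\to0\qquad\text{and}\qquad\sigma_t+\nabla_Xr_j(X,v_t)\to0.$$

### 3.1 A proof sketch of Theorem 3.1

The proof moves along level sets of the risk instead of along the flow. Let $(X(z),W(z))$ be a $C^1$ curve on which $\mathcal L$ is constant, with a state chosen at each point. For a.e. $z$, the chain rule gives $\langle g_X,X'\rangle+\langle g_W,W'\rangle=0$. Moreover,
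$$\frac{g_W}{\langle W,g_W\rangle}=\frac{\widetilde W+b}{\|W\|}\ \text{ with }b\perp\widetilde W,\ \|b\|=\tau,\qquad\frac{W'}{\|W\|}=(\ln\|W\|)'\,\widetilde W+\widetilde W'.$$
Therefore, for a.e. $z$,
$$\big|\langle\sigma,X'\rangle+(\ln\|W\|)'\big|\le\tau\,\|\widetilde W'\|.\tag{3.1}$$

First hold $X$ fixed. By (3.1), changing $\ln\|W\|$ through nearly aligned states takes a long path on the sphere. Curves in a definable family on the sphere have bounded length, so the possible values of $\ln\|W\|$ are confined to a few short intervals.

**Lemma 3.4.** *There are $C_0>0$ and definable $r_1,\dots,r_N$ such that, for every $X$, every state at $X$ with risk $v$ and $\tau\le1$ satisfies $\min_j|\ln\|W\|-r_j(X,v)|\le C_0\tau$.*

Next let $X$ vary. Then (3.1) is an approximate envelope formula, whose error involves the sensitivity of $\widetilde W$ to the data. We have no control over this sensitivity for the actual flow. We instead choose the *worst* state at each $(X,v)$. This choice can be made definably, so for generic $X$ its sensitivity stays bounded as $v\to0$.

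**Lemma 3.5.** *Let $r$ be a definable function on a subset of $\mathbb R^{nd}\times(0,\infty)$. For generic $X$ there are $C,v_0>0$ with the following property. If a state at $X$ has risk $v<v_0$, the value $r(X,v)$ is defined, and $\epsilon:=\tau+|\ln\|W\|-r(X,v)|\le1$, then*
$$\|\sigma+\nabla_Xr(X,v)\|\le C\omega(\epsilon).$$

Theorem 3.1 follows by applying Lemma 3.5 to each law of Lemma 3.4. We take $\tau_0=1/(1+C_0)$ and use $\omega((1+C_0)\tau)\le(1+C_0)\omega(\tau)$.

### 3.2 Main rigidity consequence: the margin determines the explanation

Say that $\Phi$ has *first layer* $A$ if $W=(A,B)$ and $\Phi(x;W)=F(Ax;B)$. Every state then satisfies
$$\Big\|\frac{A^{\mathsf T}A}{\|W\|^2}-\sum_i\sigma_ix_i^{\mathsf T}\Big\|\le\tau.\tag{3.2}$$
So in Theorem 3.3 the law also determines the limit of the normalized Gram matrix of $A$.

For homogeneous networks, define the *weighted saliency maps*
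$$S:=\frac{g_X}{\|W\|^L\sum_l\ell'(p_l)}.$$
Where $\Phi$ is $C^1$, these are $S_i=q_iy_i\nabla_x\Phi(x_i;\widetilde W)$.

We say that a quantity converges *essentially* if it converges after removing a set of times of finite measure for $\mathrm d\ln\|W_t\|$. The whole time axis has infinite measure. If $\Phi$ is $C^1$, no times need to be removed in the next theorem.

**Theorem 3.6.** *Under Assumptions 2.1 and 2.2, there are definable functions $a_1,\dots,a_N$ on subsets of $\mathbb R^{nd}$ such that, for every $X$, every limit margin $a$ equals some $a_j(X)$. For generic $X$, this $a_j$ is $C^1$ near $X$, and the following hold.*

1. **(Saliency.)** *$S_t\to\nabla a_j(X)$ essentially.*
2. **(Dual variables.)** *If $\Phi$ is also $M$-positively homogeneous in $x$ with $M>0$, then $q_i(t)\to\langle x_i,\nabla_{x_i}a_j(X)\rangle/(Ma)$ essentially.*
3. **(First layer.)** *If $\Phi$ has first layer $A$, then the block $\overline A$ of $\overline W$ satisfies $\overline A^{\mathsf T}\overline A=\frac1{La}\sum_i\nabla_{x_i}a_j(X)\,x_i^{\mathsf T}$.*

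*Given two such networks and generic $X$, any two flows with equal limit margins have equal vectors $\nabla a_j(X)$.*

There are countably many choices of widths. Hence, for almost every dataset, two bias-free fully connected ReLU networks of the same depth and any widths that reach the same margin have the same dual variables and weighted saliency maps. Their normalized first layers agree up to an isometry.

If $\Phi(x;W)=\langle P(W),x\rangle$, then $\sum_iy_iS_i=P(\widetilde W)$. So for homogeneous linear architectures, including deep diagonal and convolutional ones, the margin generically determines the entire limit predictor.

Genericity is necessary. Take $\Phi(x;w)=x^{(1)}w_1^2+x^{(2)}w_2^2$ and the single positive example $(1,1)$. Every direction is its own limit and has margin $1$, while $S=(\widetilde w_1^2,\widetilde w_2^2)$ ranges over a segment.

The saliency also converges at a rate that involves no Łojasiewicz exponent.

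**Proposition 3.7.** *In Theorem 3.6, let $\Phi$ be $C^1$ and $X$ generic, and put $s:=\ln\|W_t\|$. Then*
$$\Big\|\sigma_t-\frac{\nabla a_j(X)}{La}\Big\|=O\Big(\frac{\ln^2s}{s}\Big).$$
*In contrast, for each $m\ge2$ there is a homogeneous polynomial $\Phi$ which, on every linearly separable dataset, has flows with $\|\widetilde W_t-\overline W\|=\Omega(s^{-1/(2m-2)})$.*

Finally, Ji and Telgarsky proved alignment for $C^2$ models that are not definable, where the direction can spiral forever. With more smoothness, the explanation still settles.

**Proposition 3.8.** *Let Assumption 2.2 hold. Let $\Phi$ be $C^2$ in $W$ and jointly $C^\infty$ on $\{W\neq0\}$, but not necessarily definable. For almost every $X$, $S_t$ converges along every flow, and its limit depends only on $a=\lim_t\tilde\alpha(W_t)$.*

## 4 Flexibility away from the support vectors

Consider the squared ReLU network and the cube of test inputs
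$$\Phi(x;W)=\sum_{j=1}^m(-1)^j\max\{0,\langle w_j,x\rangle\}^2,\qquad\mathcal Q:=\{0\}\times\{1\}\times[-1,1]^{d-2}.$$
Call a direction *optimal* if it maximizes the margin over networks of all widths.

**Theorem 4.1.** *Let $d\ge3$.*

1. **(Prediction surface.)** *For $n=d(d+1)$, there are labels and a nonempty open set $\mathcal U\subset\mathbb R^{nd}$ with the following property. Let $X\in\mathcal U$, let $h:\mathcal Q\to\mathbb R$ be continuous, and let $\epsilon>0$. For all large $m$, there are $c>0$ and a nonempty open set of initializations from which $\overline W$ is optimal and*
$$\sup_{x\in\mathcal Q}|c\,\Phi(x;\overline W)-h(x)|<\epsilon.$$
2. **(Margin distribution.)** *For every $J$ there is a nonempty open set of datasets of size $d(d+1)+J$ with the following property. For all large $m$, each of the $J!$ strict orderings of the last $J$ limit margins occurs, with $\overline W$ optimal, from a nonempty open set of initializations.*

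### 4.1 A proof sketch of Theorem 4.1

We arrange each class as a tight frame. Every neuron in an open cone then attains the dual bound, and the training set sees these neurons only through their second moment. Test inputs whose orthogonal hyperplanes cut the cone see more, which leaves room to encode $h$.

A uniform length bound keeps nearby flows close to the chosen network. Their limits are exactly optimal because Theorem 3.6 allows only finitely many limit margins. The full proof is in Appendix C.

## 5 Concluding remarks and open problems

For generic data, the initialization affects the limiting saliency on the training set only through a choice from a finite list. Its effect on the rest of the prediction surface can be far larger.

We have no useful bounds on $N$ or $C$. Experiments find different small-margin examples in different runs (Banburski et al., 2021), so $N$ may be large. It would be interesting to know how many laws carry most of the probability under random initialization.

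The error in Theorem 3.1 is additive. If $\nabla_Xr_j\to0$, as may happen with saturating activations, the theorem shows that $\sigma$ vanishes but does not identify its direction. We also do not prove alignment for networks that are both nonsmooth and nonhomogeneous. For them, Theorem 3.1 applies at those times when the alignment angle is small.

## A Results on o-minimal structures

We use four standard facts. For the first three, see van den Dries and Miller (1996).

**(O1) Monotonicity.** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, on each of which the function is $C^1$ and monotone. The endpoints depend definably on the parameters. In particular, one-sided limits exist in $[-\infty,\infty]$.

**(O2) Choice.** A definable family of nonempty sets has a definable selection.

**(O3) Cells.** A definable function is defined and $C^1$ near a generic point of its domain. Next, consider finitely many definable functions on subsets of $\mathbb R^{nd}\times(0,\infty)$. A generic $X$ has a neighborhood $U$ and a $v_0>0$ such that, on $U\times(0,v_0)$, each function is either nowhere defined or $C^1$ with constant sign ($+$, $0$ or $-$). To see this, take a $C^1$ cell decomposition compatible with the functions, their signs and $\{v=0\}$. Over each open cell of the base, use the band just above $v=0$.

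**(O4) Subgradients.** If $f$ is locally Lipschitz and definable, then the graph of $\partial f$ is definable. Along any absolutely continuous curve $\gamma$, at a.e. time, $(f\circ\gamma)'=\langle g,\gamma'\rangle$ for all $g\in\partial f(\gamma)$ (Davis et al., 2020, Theorem 5.8; Ji and Telgarsky, 2020, Appendix B).

By (O4), the states form a definable set, and the chain rule used for (3.1) is valid.

**Lemma A.1.** *Let $h$ be definable on a subset of $\mathbb R^{nd}\times(0,\infty)$, and let $X$ be generic. Suppose $h(X,v)$ is defined and bounded for all small $v$. Then $h_0:=\lim_{v\to0}h(\cdot,v)$ is finite and $C^1$ near $X$, and*
$$\lim_{v\to0}\nabla_Xh(X,v)=\nabla h_0(X).$$
*If moreover $h_0(X)=0$, then $\nabla h_0(X)=0$.*

*Proof.* By (O1), $h_0$ is a definable function on the set of all $X$ satisfying the hypothesis. It is $C^1$ near a generic point of this set. A generic point of $\{h_0=0\}$ is interior to that set, which gives the last claim.

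For the limit formula, subtract $h_0$, so that $h\to0$ pointwise. By (O3) and (O1), for generic $X$ each partial derivative $\partial_ih(X,v)$ in $X$ has an extended limit as $v\to0$. Suppose this limit is nonzero on a set with nonempty interior. After changing sign if needed, it is positive on a ball.

By (O2) there is a definable $c(X)>0$ with $\partial_ih(X,v)\ge c(X)$ for all $v<c(X)$. By (O3), there are a smaller ball $U$ and a constant $c_0>0$ such that $c\ge c_0$ on $U$ and $h$ is $C^1$ on $U\times(0,c_0)$. Fix $X$ and $X+\delta e_i$ in $U$, with $\delta>0$. Then
$$h(X+\delta e_i,v)-h(X,v)\ge c_0\delta\qquad\text{for all }v<c_0.$$
The left side tends to $0$, a contradiction. ∎

## B Omitted proofs from Section 3

**Proof of Lemma 3.4.** For $\epsilon>0$, let $E_\epsilon=E_\epsilon(X,v)$ be the set of values of $\ln\|W\|$ over states at $X$ with risk $v$ and $\tau\le\epsilon$. For each $z\in E_\epsilon$, choose such a state with $\ln\|W\|=z$, definably in $(X,v,\epsilon,z)$.

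By (O1), up to finitely many points, $E_\epsilon$ is a union of at most $N_0$ open intervals on which every coordinate of $\widetilde W(z)$ is $C^1$ and monotone. Here $N_0$ does not depend on $(X,v,\epsilon)$. On these intervals, (3.1) with $X'=0$ gives $1\le\epsilon\|\widetilde W'(z)\|$ a.e. Each of the $k$ coordinates varies by at most $2$ on each interval. Integrating, the Lebesgue measure of $E_\epsilon$ satisfies
$$|E_\epsilon|\le C_0\epsilon,\qquad C_0:=2kN_0.\tag{B.1}$$

In particular $E_1$, a finite union of points and intervals, is bounded. On $E_1$ define $\phi(z):=\inf\{\epsilon>0:z\in E_\epsilon\}$. By (O1), split $E_1$ into boundedly many points and open intervals on which $\phi$ is monotone. Let $r_1(X,v),\dots,r_N(X,v)$ list these points and the endpoints of these intervals, padded with zeros.

Take a state with $\tau\le1$ and put $z=\ln\|W\|\in E_1$. If $z$ is listed, we are done. Otherwise $z$ lies in one of the intervals. By monotonicity, one of its endpoints $r_j$ satisfies $\phi\le\phi(z)\le\tau$ on the open segment between $r_j$ and $z$. This segment lies in $E_\epsilon$ for every $\epsilon>\tau$, so (B.1) gives $|z-r_j|\le C_0\tau$. ∎

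**Proof of Lemma 3.5.** By (O3), we may restrict $r$ to the open set of points near which it is defined and $C^1$. For a state with $\epsilon\le1$, let
$$R:=\frac{\|\sigma+\nabla_Xr(X,v)\|}{\omega(\epsilon)}\in[0,\infty],\qquad\text{with }0/0:=0.$$
Let $R^*(X,v)$ be the supremum of $R$ over such states at $X$ with risk $v$, or $0$ if there are none. By (O1), the conclusion holds outside the definable set
$$\mathcal B:=\{X:\lim_{v\to0}R^*(X,v)=\infty\}.$$

Suppose $\mathcal B$ has nonempty interior. For $X\in\mathcal B$ and small $v$, definably choose a state with $\epsilon\le1$ and $R\ge\min\{R^*/2,1/v\}$. For each $X\in\mathcal B$, the chosen states have $R\to\infty$ as $v\to0$.

By (O3), there is an open box $U\times(0,v_0)$ with $U\subset\mathcal B$ on which the choice $(W,g_X,g_W)$ is $C^1$ and $\delta:=\ln\|W\|-r$ has constant sign. For fixed $v$, the risk of the chosen state is constant in $X$. So (3.1) holds a.e. on every line segment in $U$, and by continuity it holds everywhere. Hence
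$$\|\sigma+\nabla_Xr\|\le\big\|\sigma+\nabla_X\ln\|W\|\big\|+\|\nabla_X\delta\|\le\tau\|D_X\widetilde W\|+\|\nabla_X\delta\|.$$

Put $h:=1/\ln(e^2/|\delta|)$ if $\delta\ne0$ on the box, and $h:=0$ otherwise. In both cases
$$0\le h\le\tfrac12\qquad\text{and}\qquad\|\nabla_X\delta\|=\omega(|\delta|)\,\|\nabla_Xh\|.$$
Since $\tau\le\omega(\epsilon)$ and $\omega(|\delta|)\le\omega(\epsilon)$, we obtain
$$R\le\|D_X\widetilde W\|+\|\nabla_Xh\|.$$
The functions $\widetilde W$ and $h$ are bounded and definable. By Lemma A.1, the right side stays bounded as $v\to0$ for generic $X\in U$. This contradicts $R\to\infty$. ∎

**Proof of Corollary 3.2.** Apply Theorem 3.1 to both networks. Split the sequence into finitely many subsequences, on each of which the laws $r_j$ and $r'_{j'}$ are fixed. On an infinite subsequence, $(r_j-r'_{j'})(X,v_m)\to0$. By (O1), this difference tends to $0$ as $v\to0$.

Apply Lemma A.1 to each of the finitely many differences of laws. For generic $X$ it gives $\nabla_X(r_j-r'_{j'})(X,v)\to0$. The second bound in Theorem 3.1 finishes the proof. ∎

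**Proof of Theorem 3.3.** We use two results about any gradient trajectory of a definable $C^1$ function on $\mathbb R^k$.

- Its projection to the unit sphere has finite length (Do et al., 2026a, Theorem 1.1).
- The times at which it lies in a given definable set form a finite union of intervals and points (Do et al., 2026b, Theorem 1.1).

Since $\mathcal L$ is positive and continuous, $v_t\to0$ forces $\|W_t\|\to\infty$. Fix $\epsilon>0$. The flow is eventually inside or eventually outside the definable set
$$\{W:\langle W,\nabla_W\mathcal L\rangle<0,\ \tau\le\epsilon\}.$$
Outside it, $\frac{\mathrm d}{\mathrm dt}\ln\|W_t\|\le\epsilon^{-1}\dot\zeta_t$, which would keep $\|W_t\|$ bounded. So the flow is eventually inside, and $\tau_t\to0$.

Call two laws *equivalent at $X$* if their difference tends to $0$ as $v\to0$. By (O1), for small $v$ all laws are continuous in $v$, and inequivalent laws stay at least a fixed distance apart. By Theorem 3.1, the continuous function $\ln\|W_t\|$ is within $o(1)$ of some law at each time. The equivalence class of that law is therefore eventually constant. By Lemma A.1, for generic $X$ the gradients of equivalent laws differ by $o(1)$. So any $j$ in this class works. ∎

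**Three identities.** Every $(g_X,g_W)\in\partial\mathcal L(X,W)$ satisfies
$$\langle W,g_W\rangle=L\sum_i\ell'(p_i)p_i,\qquad\langle x_i,g_{x_i}\rangle=M\ell'(p_i)p_i,\qquad A^{\mathsf T}g_A=\sum_ig_{x_i}x_i^{\mathsf T},\tag{B.2}$$
provided, respectively, that $\Phi$ is $L$-homogeneous in $W$, is $M$-homogeneous in $x$, or has first layer $A$.

Where $\mathcal L$ is differentiable, the first two follow by differentiating along $W\mapsto cW$ and $x_i\mapsto cx_i$. The third follows by differentiating the symmetry $((x_i)_i,A)\mapsto((Gx_i)_i,AG^{-1})$ at $G=I$. Each identity is affine in the gradient with continuous coefficients, so it passes to limits and convex hulls.

Dividing the third identity by $\langle W,g_W\rangle$ gives
$$\sum_i\sigma_ix_i^{\mathsf T}=\frac{A^{\mathsf T}A}{\|W\|^2}+\frac{A^{\mathsf T}b_A}{\|W\|},$$
where $b_A$ is the $A$-block of the vector $b$ in Section 3.1. Since $\|b_A\|\le\tau$, this proves (3.2).

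**Proof of Theorem 3.6.** We first select the times. Since $\mathrm d\zeta_t=\tau_t\,\mathrm d\ln\|W_t\|$ and $\zeta_\infty<\infty$, there are $t_m\uparrow\infty$ with $\int_{t_m}^\infty\tau_t\,\mathrm d\ln\|W_t\|\le4^{-m}$. Let $T$ consist of those $t\in[t_m,t_{m+1})$, over all $m$, at which the flow defines a state with $\tau_t\le2^{-m}$. By Markov's inequality, the complement of $T$ has finite measure. Thus $T$ is unbounded and $\tau_t\to0$ along $T$. If $\Phi$ is $C^1$, the proof of Theorem 3.3 lets us take $T=[0,\infty)$.

Define
$$a_j(X):=\lim_{v\to0}\ell^{-1}(v)\,e^{-Lr_j(X,v)}$$
wherever this limit is positive and finite. By Lemma 3.4, some $j$ satisfies $\ln\|W_t\|-r_j(X,v_t)\to0$ along a sequence of times in $T$ tending to infinity. Since $\ell^{-1}(v_t)/\|W_t\|^L\to a$, (O1) gives $a=a_j(X)$. This holds for every $X$.

Now apply Lemma 3.5 to each of the functions
$$r(X,v):=\frac1L\ln\frac{\ell^{-1}(v)}{a_j(X)},\qquad v<\ell(0).$$
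For generic $X$ with $a=a_j(X)$, the function $a_j$ is $C^1$ near $X$, and
$$-\nabla_Xr=\frac{\nabla a_j(X)}{La},\qquad\ln\|W_t\|-r(X,v_t)=\frac1L\ln\frac a{\tilde\alpha(W_t)}\to0.\tag{B.3}$$
Hence $\sigma_t\to\nabla a_j(X)/(La)$ along $T$. Together with (3.2), this proves part 3.

If $p_i(\overline W)>a$, then $p_i(W_t)-\min_lp_l(W_t)\to\infty$, so $q_i(t)\to0$. Consequently $q_i(t)\,(p_i(\widetilde W_t)-a)\to0$ for every $i$. By (B.2),
$$S=L\Big(\sum_iq_ip_i(\widetilde W)\Big)\sigma\qquad\text{and, in part 2,}\qquad\langle x_i,S_i\rangle=Mq_ip_i(\widetilde W).$$
Parts 1 and 2 follow.

For two networks, each set $\{X:a_j(X)=a'_{j'}(X)\}$ is definable. A generic point of this set is interior to it, so $\nabla a_j=\nabla a'_{j'}$ there. ∎

**The smoothed margin in logarithmic time.** Let $\Phi$ be $C^1$ and $L$-homogeneous. Write
$$\rho:=\|W\|,\qquad s:=\ln\rho,\qquad K:=2\ln n+1,\qquad\tilde\beta:=\frac{\langle W,\nabla_W\alpha\rangle}{L\rho^L}.$$
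When $\mathcal L<\ell(0)$, we have $0\le\tilde\beta-\tilde\alpha\le K\rho^{-L}$ (Ji and Telgarsky, 2020, Appendix C).

Let $\nabla_r$ and $\nabla_\perp$ denote the radial and spherical parts of a gradient in $W$. The velocity $\dot W$ is a positive multiple of $\nabla_W\alpha$, so direct differentiation gives
$$\begin{aligned}\rho\|\nabla_r\tilde\alpha\|&=L(\tilde\beta-\tilde\alpha),&\qquad\rho\|\nabla_\perp\tilde\alpha\|&=L\tilde\beta\tau,\\ \frac{\mathrm d\zeta}{\mathrm ds}&=\tau,&\frac{\mathrm d\tilde\alpha}{\mathrm ds}&=\rho\|\nabla_r\tilde\alpha\|+\tau\rho\|\nabla_\perp\tilde\alpha\|.\end{aligned}\tag{B.4}$$

**Proof of Proposition 3.7.** The condition $\tau\le1/\ln\|W\|$ is definable. By non-oscillation, it is eventually true or eventually false along the flow. Since $\int\tau\,\mathrm ds<\infty$, it is eventually true. Then (B.4) gives $\mathrm d\tilde\alpha/\mathrm ds=O(s^{-2})$, so $a-\tilde\alpha=O(1/s)$. By (B.3), Lemma 3.5 applies with $\epsilon=O(1/s)$, which gives the rate.

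For the second claim, let $W=(w,z)\in\mathbb R^d\times\mathbb R^2$ and
$$\Phi(x;W)=\langle x,w\rangle P(z),\qquad P(z):=\|z\|^{2m}-z_2^{2m}.$$
Write $z=\|z\|(\cos\varphi,\sin\varphi)$. Start with $\varphi\in(0,\pi/2)$ and with $w$ a large separator, so that the risk is below $\ell(0)$. Then $\dot z$ is a positive multiple of $\nabla P(z)$, which gives
$$\frac{\mathrm d\varphi}{\mathrm d\ln\|z\|}=-\frac{\sin^{2m-1}\varphi\,\cos\varphi}{1-\sin^{2m}\varphi}.$$
The quantity $\|z\|^2-2m\|w\|^2$ is conserved, so $\ln\|z\|=s+O(1)$. Thus $\varphi=\Theta(s^{-1/(2m-2)})$, and the claim follows. ∎

**Proof of Proposition 3.8.** For $C^2$ homogeneous models, alignment holds without definability, as do $\|W_t\|\to\infty$ and $\min_ip_i(\widetilde W_t)\to a$ (Ji and Telgarsky, 2020, Section 4; Lyu and Li, 2020).

Let $z=(u,q)$ be an accumulation point of $(\widetilde W_t,q(t))$, and let $I$ be the support of $q$. Then $p_i(u)=a$ for $i\in I$, and $\sum_iq_i\nabla_Wp_i(u)$ is parallel to $u$. So $z$ is a critical point, with value $a$, of
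$$\Lambda_I(X,z):=\sum_{i\in I}q_iy_i\Phi(x_i;u)$$
on the product of the unit sphere and the open simplex on $I$. The corresponding accumulation point of $S_t$ is $\nabla_X\Lambda_I(X,z)$.

For two supports $I$ and $I'$, put $H(X,z,z'):=\Lambda_I(X,z)-\Lambda_{I'}(X,z')$. The set $Z:=\{H=0,\ \nabla_XH\ne0\}$ is a smooth hypersurface. Suppose $z$ and $z'$ are critical points with equal values and different $X$-gradients. Then $(X,z,z')\in Z$ and $\nabla_{z,z'}H=0$ there, so the tangent space of $Z$ projects into the hyperplane $(\nabla_XH)^\perp$. Hence $X$ is a critical value of the projection $Z\to\mathbb R^{nd}$.

By Sard's theorem, such $X$ form a null set, and there are finitely many pairs $(I,I')$. For every other $X$, all accumulation points of the bounded curves $S_t$, over all flows with limit margin $a$, coincide. ∎

## C Omitted proofs from Section 4

**Lemma C.1.** *Let $\Phi$ be definable, $C^1$ and $L$-homogeneous, and let $n\ge2$. Suppose the unit vector $u$ attains the maximum margin $a^*>0$. For every $\delta>0$ there is a nonempty open set of initializations from which $\overline W$ has margin $a^*$ and $\|\overline W-u\|<\delta$.*

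*Proof.* Let $f:=a^*-\tilde\alpha$ on $\{\rho>1\}$. Since $n\ge2$, we have $\alpha<\min_ip_i$, so $f>0$.

Apply the two unbounded Kurdyka–Łojasiewicz inequalities of Ji and Telgarsky (2020, Section 3) to $f$. They give $\nu\in(0,a^*/2)$ and continuous functions $\Psi_1,\Psi_2$ on $[0,\nu)$, vanishing at $0$ and $C^1$ with positive derivative on $(0,\nu)$, such that wherever $f<\nu$:

- $\Psi_1'(f)\,\rho\,\|\nabla f\|\ge1$ if $\|\nabla_\perp f\|\ge\rho^{L/3}\|\nabla_rf\|$;
- $\Psi_2'(f)\,\rho^{1+L/3}\|\nabla f\|\ge1$ always.

The region $\{\rho>1,\ f<\nu\}$ has risk below $\ell(0)$ and is forward invariant. Consider a flow in it.

If $\|\nabla_\perp f\|\ge\rho^{L/3}\|\nabla_rf\|$, then (B.4) gives
$$\frac{\mathrm d\tilde\alpha}{\mathrm ds}\ge\frac12\tau\rho\|\nabla f\|\ge\frac\tau{2\Psi_1'(f)}.$$
Otherwise (B.4) gives $\tau\le(2K/a^*)\rho^{-2L/3}$, and therefore
$$\frac{\mathrm d\tilde\alpha}{\mathrm ds}\ge\frac12\rho^{1-L/3}\|\nabla f\|\ge\frac{a^*}{4K}\,\tau\rho^{1+L/3}\|\nabla f\|\ge\frac{a^*\tau}{4K\Psi_2'(f)}.$$
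With $\Psi:=2\Psi_1+(4K/a^*)\Psi_2$, both cases give $\mathrm d\zeta/\mathrm ds\le-\mathrm d\Psi(f)/\mathrm ds$. Hence $\zeta_\infty\le\Psi(f(W_0))$.

By Theorem 3.6 there are finitely many limit margins. Choose $\nu'\in(0,\nu)$ so that none of them lies in $(a^*-\nu',a^*)$ and $\Psi(\nu')<\delta/2$. The open set
$$\{W:\rho>1,\ f(W)<\nu',\ \|\widetilde W-u\|<\delta/2\}$$
then has the required property. It is nonempty because $f(cu)\to0$ as $c\to\infty$. ∎

**Proof of Theorem 4.1.**

*The data.* The $D:=d(d+1)/2$ vectors $e_a+e_b$, with $a\le b$, lie in an open half-space, and their outer products form a basis of the symmetric matrices. Whitening and rotating them gives $z_1,\dots,z_D$, whose outer products still form a basis, with
$$\sum_iz_iz_i^{\mathsf T}=I\qquad\text{and}\qquad\langle z_i,e_1\rangle>0.$$

For small $\kappa>0$, the vector $w=\pm e_1-\kappa e_2$ satisfies $\pm\langle w,z_i\rangle>0$ for all $i$, and $\langle w,x\rangle<0$ on $\mathcal Q$. Choose invertible $d\times d$ matrices $V_\pm$ whose columns satisfy these same strict inequalities. Set
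$$Q^0_\pm:=V_\pm V_\pm^{\mathsf T},\qquad x_i^\pm:=\pm\frac{z_i}{(z_i^{\mathsf T}Q_\pm^0z_i)^{1/2}},$$
and give $x_i^\pm$ the label $\pm1$. For $Q\succ0$, define $V_\pm(Q):=Q^{1/2}(Q^0_\pm)^{-1/2}V_\pm$. This is continuous in $Q$ and satisfies $V_\pm(Q)V_\pm(Q)^{\mathsf T}=Q$.

Let $\mathcal U$ be a small open neighborhood of this dataset, and now let $x_i^\pm$ denote the points of any $X\in\mathcal U$. By the basis property and continuity, there are unique $\lambda_i^\pm>0$ and $Q_\pm\succ0$, continuous in $X$, with
$$\sum_i\lambda_i^\pm x_i^\pm(x_i^\pm)^{\mathsf T}=I\qquad\text{and}\qquad(x_i^\pm)^{\mathsf T}Q_\pm x_i^\pm=1\ \text{ for all }i.$$
Define the open cone
$$\mathcal C:=\{w:\langle w,x_i^+\rangle>0>\langle w,x_i^-\rangle\text{ for all }i\}.$$
If $\mathcal U$ is small enough, then $e_1\in\mathcal C$, and the columns of $V_\pm(Q_\pm)$ lie in $\pm\mathcal C$ and have negative inner product with every point of $\mathcal Q$.

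*Optimal networks.* Suppose a network of any width has all $p_i\ge1$. Then
$$\sum_i\lambda_i^+\le\sum_i\lambda_i^+\sum_{j\text{ even}}\langle w_j,x_i^+\rangle^2=\sum_{j\text{ even}}\|w_j\|^2.$$
The same holds for $\lambda^-$ and the odd neurons. Since $\operatorname{tr}Q_\pm=\sum_i\lambda_i^\pm$, we get $\|W\|^2\ge\operatorname{tr}Q_++\operatorname{tr}Q_-$.

Now suppose that
$$w_j\in(-1)^j\mathcal C\cup\{0\},\qquad\sum_{j\text{ even}}w_jw_j^{\mathsf T}=Q_+,\qquad\sum_{j\text{ odd}}w_jw_j^{\mathsf T}=Q_-.\tag{C.1}$$
Then all $p_i=1$ and the lower bound on $\|W\|^2$ is attained. So $\widetilde W$ is optimal.

*Part 1.* On $\mathcal Q$ the second coordinate acts as a bias. By universal approximation (Leshno et al., 1993), some squared ReLU network $G$, with neurons $u_j$, satisfies $\sup_{\mathcal Q}|G-h|<\epsilon$. Adding $(-1)^jRe_1$ to $u_j$ does not change $G$ on $\mathcal Q$. Taking $R$ large, we may therefore assume $u_j\in(-1)^j\mathcal C$.

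Let $P_+$ and $P_-$ be the sums of $u_ju_j^{\mathsf T}$ over even and odd $j$. For small $\eta>0$, form a network $W$ from:

- the neurons $\sqrt\eta\,u_j$, with their original parities;
- the columns of $V_+(Q_+-\eta P_+)$, as even neurons;
- the columns of $V_-(Q_--\eta P_-)$, as odd neurons;
- any number of zero neurons.

By continuity, the added columns remain in $\pm\mathcal C$ and remain inactive on $\mathcal Q$. Thus $W$ satisfies (C.1), and $\Phi(\cdot;W)=\eta G$ on $\mathcal Q$. Put $c:=\|W\|^2/\eta$. Lemma C.1, with $u=\widetilde W$ and $\delta$ small, proves part 1.

*Part 2.* Fix $X^0\in\mathcal U$ and distinct points $\xi_1,\dots,\xi_J\in\mathcal Q$. For each ordering, the construction above gives a network satisfying (C.1) whose values at the $\xi_l$ are positive and in that order. With the $u_j$ and $\eta$ held fixed, this network depends continuously on $X$ near $X^0$ and continues to satisfy (C.1).

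Multiply all $\xi_l$ by a common large factor, so that all $J!$ networks exceed $1$ at all of them, and append these points with label $+1$. For every dataset near the enlarged one, the corresponding networks still have all $p_i\ge1$ and keep their orderings. They remain optimal, since adding examples cannot increase the maximum margin. Applying Lemma C.1 to each of them completes the proof. ∎
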